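# Minimax Regret for Active Cache Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a synchronization bandit, $K$ cached items accrue staleness costs continually, and an agent with bandwidth $B$ sees an item's current cost only by downloading it. Kolobov, Bubeck and Zimmert (2020) proved an adversarial regret bound of $O(T^{2/3}\log^{1/3}m)$ over $T$ rounds, where $m=B/(Kr_{\min})$ and $r_{\min}$ is the lowest allowed refresh rate. They asked for a wall-clock bound that is free of $r_{\min}$. For $m\ge2$, we show that the minimax regret in their protocol is $\Theta(T^{2/3}m^{-1/3}+\sqrt T)$. We also answer their question: the minimax regret over wall-clock time $H$ is $\Theta((K/B)^{1/3}H^{2/3})$. A second algorithm needs no free resets and tolerates costs that change at every instant. It attains the same wall-clock rate up to the cube root of a logarithm, and the optimal rate $\sqrt H$ under a curvature condition.

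## 1. Introduction

In many bandit problems, observations consume the same resource that the agent needs to keep its costs low. A Web crawler is an example. It must divide $B$ downloads per time unit among $K$ pages, and a download reveals only how stale one page is at that moment. Learning how much a page benefits from faster refreshing takes downloads at times that a good schedule would not choose.

Kolobov, Bubeck and Zimmert (2020), henceforth KBZ, formalized this setting as *synchronization bandits*. Let costs lie in $[0,U]$, let $\rho=B/K$ be the bandwidth per arm, and let $m=\rho/r_{\min}$. Their main result (their Corollary 1) is that the algorithm MirrorSync has regret at most

$$3U\,T^{2/3}\log^{1/3}m \tag{1}$$

over $T$ rounds. Each round lasts $1/r_{\min}$ time units and opens with a free reset of all arms. Over wall-clock time $H=T/r_{\min}$, the bound therefore reads

$$3\,(m\log m)^{1/3}\,U\rho^{-1/3}H^{2/3}, \tag{2}$$

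which becomes vacuous as $r_{\min}\to0$. In their Section 6, KBZ pose the removal of this dependence as an open problem. They give no lower bound, and their reset-free variant has no regret guarantee. This paper addresses all three points.

**Analysis idea and outline.** The gradient of an arm's cost at refresh rate $r$ can be of order $1/r$. KBZ control it with the log barrier, whose range grows as $r_{\min}$ shrinks. We use a potential of bounded range instead. This leaves an unbounded variance term, but that term is at most a small multiple of the gradient. Shifting the comparator slightly towards a uniform allocation cancels it. The same shift frees bandwidth for exploration, which we divide equally among the arms.

Sections 2 and 3 set up the model. Sections 4 and 5 present and analyze the resulting algorithm, BoseSync. Section 6 removes the free resets, and Section 7 gives lower bounds. Longer proofs are in the Appendix.

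**Our contributions**, all for $m\ge2$, are the following.

**(1)** In the protocol of KBZ, we improve (1) to $6.5\,U\max\{T^{2/3}m^{-1/3},\sqrt T\}$.

**(2)** We improve (2) to $10\,U\rho^{-1/3}H^{2/3}$, which does not involve $r_{\min}$. For stationary costs this needs no free resets.

**(3)** With no free resets and arbitrarily time-varying costs, we obtain regret $13\,U\rho^{-1/3}H^{2/3}\log^{1/3}\min\{m,\rho H\}$. If the costs have a known curvature $\kappa>0$, we obtain $52\,U\sqrt{H/(\kappa\rho)}$.

**(4)** We prove lower bounds that match these rates up to absolute constants, except for the logarithm in contribution (3).

## 2. Model formalization

An arm's *age* is the time since its last reset, and all ages are $0$ at time $0$. Playing an arm reveals its instantaneous cost. A *sync* play then resets the arm, while a *probe* play does not. The agent observes nothing else. An arm's resets divide $[0,H]$ into *cycles*.

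**Assumption 1** (Cost generation). *Each cycle draws a measurable cost path with values in $[0,U]$, independently of the other draws and of the agent's random bits. An oblivious adversary fixes the law of the path as a function of the arm and the cycle's starting time. If arm $k$ has age $\tau$ at time $t$, its mean cost is $\bar c_{k,t}(\tau)$. The function $\bar c_{k,t}:[0,\infty)\to[0,U]$ is non-decreasing, vanishes at $0$, and is jointly measurable in $(t,\tau)$.*

**Benchmark.** The steady-state cost of syncing each arm $k$ periodically at rate $r_k$ is

$$J^t(\mathbf r)=\frac1K\sum_{k=1}^K J^t_k(r_k),\qquad J^t_k(r)=r\int_0^{1/r}\bar c_{k,t}(\tau)\,d\tau .$$

Like KBZ, we compete with the best rates that use the full bandwidth:

$$\mathrm{OPT}=\min_{\mathbf r\in\mathcal K}\int_0^H J^t(\mathbf r)\,dt,\qquad \mathcal K=\Big\{\mathbf r\in[r_{\min},r_{\max}]^K:\sum_k r_k=B\Big\}.$$

We write $\mathbf r^*$ for a minimizer. Throughout, $0<r_{\min}\le\rho/2$ and $\rho\le r_{\max}<\infty$. The first condition is $m\ge2$. It says that the mandatory minimum rates take at most half of the bandwidth.

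**The round model.** The adversarial setting of KBZ adds the following assumption. Its last sentence corresponds to their Assumption 3.

**Assumption 2** (Rounds). *Time consists of $T$ rounds of length $1/r_{\min}$. Each round opens with a reset of all arms that uses no bandwidth and reveals nothing. Within a round, all cycles of an arm have the same path law as a function of age, and $\bar c_{k,t}$ does not depend on $t$. Cost paths are non-decreasing.*

The agent divides each round into one or more *blocks*. A block that does not open a round begins with a paid sync of every arm. In each block the agent commits to rates $\mathbf r\in[r_{\min},r_{\max}]^K$ and syncs arm $k$ every $1/r_k$ time units, including at the block's last instant if a sync falls there. It may also probe. In a block of length $\ell$, arm $k$ *consumes* $r_k\ell$ downloads, plus one for each probe and paid opening sync.

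With $\mathbf r^t$ denoting the rates in force at time $t$, define

$$\mathrm{Reg}_H=\mathbb E\int_0^H J^t(\mathbf r^t)\,dt-\mathrm{OPT},\qquad \mathrm{Reg}=r_{\min}\,\mathrm{Reg}_H .$$

With one block per round, this is the protocol of KBZ, and $\mathrm{Reg}$ is the regret bounded in (1).

**The reset-free model.** Here only Assumption 1 is made. The agent may play at any time, each play consumes one download, and the agent pays the costs $\hat c_{k,t}$ that it actually incurs:

$$\mathrm{Reg}_H=\mathbb E\Big[\frac1K\sum_k\int_0^H\hat c_{k,t}\,dt\Big]-\mathrm{OPT}.$$

Costs are *stationary* if the paths are non-decreasing, each arm's path law is the same in all cycles, and $\bar c_{k,t}$ does not depend on $t$.

**Constraints.** In each block of length $\ell$, our algorithms consume at most $B\ell$ downloads in total and at most $r_{\max}\ell$ per arm. They never let an age exceed $1/r_{\min}$. When the number of probes is random, the consumption limits hold in expectation, as they do for MirrorSync. Otherwise they hold surely.

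**Units.** Let $N=\rho H$, so that $N=mT$ in the round model. Except in the statements of the corollaries, we measure time in units of $1/\rho$ and cost in units of $U$. Thus

$$U=\rho=1,\qquad B=K,\qquad H=N,\qquad r_{\min}=1/m .$$

To restore the original units, multiply $\mathrm{Reg}_H$ by $U/\rho$ and $\mathrm{Reg}$ by $U$.

Syncing every arm at rate $1$ gives $\mathrm{Reg}_H\le N$ and $\mathrm{Reg}\le T$. We use this policy whenever a claimed bound is at least that large, and call this the *trivial case*.

## 3. Periodic policies and their cost functions

KBZ showed that policy costs are convex in the rates. We need a quantitative form of this fact that does not require differentiability. Let

$$d(u,r)=\frac ur-1-\log\frac ur .$$

**Lemma 1.** *Let $h:[0,\infty)\to[0,1]$ be non-decreasing, and for $r>0$ put*

$$f_h(r)=r\int_0^{1/r}h(\tau)\,d\tau,\qquad a_h(r)=h(1/r)-f_h(r).$$

*(i) We have $0\le a_h\le1$, the function $f_h$ is non-increasing, and $f_h((1-\beta)r)\le f_h(r)+\beta$ for $0\le\beta<1$.*

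*(ii) Let $u,r>0$ and $\kappa\ge0$. If $h(\tau)-\kappa\log\tau$ is non-decreasing on the interval with endpoints $1/r$ and $1/u$, then*

$$f_h(r)-f_h(u)\le\frac{a_h(r)}r\,(u-r)-\kappa\,d(u,r).$$

*Equality holds if $h(\tau)-\kappa\log\tau$ is constant there. The inequality always holds for $\kappa=0$, so $f_h$ is convex.*

**Shifted rates.** For $0<\varepsilon<1/2$, define

$$S_\varepsilon\mathbf x=(1-2\varepsilon)\mathbf x+\varepsilon\mathbf 1 .$$

Since $r_{\min}\le1/2$ and $r_{\max}\ge1$, every $\mathbf r\in S_\varepsilon\mathcal K$ satisfies

$$\sum_k r_k=(1-\varepsilon)K,\qquad \max\{\varepsilon,r_{\min}\}\le r_k\le r_{\max}-\varepsilon. \tag{3}$$

Such rates leave room for $\varepsilon\ell$ extra downloads of *each* arm in a block of length $\ell$.

## 4. Online learning with a bounded potential

BoseSync runs mirror descent with the Bose–Einstein entropy

$$\psi(r)=r\log r-(1+r)\log(1+r),\qquad \psi''(r)=\frac1{r(1+r)} .$$

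For large $r$ this behaves like the log barrier, which avoids a dependence on $K$. For small $r$ it behaves like $r\log r$ and stays bounded, which avoids a dependence on $r_{\min}$. Let $D_\psi$ be the Bregman divergence of $\sum_k\psi(r_k)$.

> **Algorithm 1: BoseSync.** *Input:* a shift $\varepsilon\in(0,1/2)$, a probe probability $p\in(0,1]$, and $n$ blocks of length $\ell\ge\min\{m,1/\varepsilon\}$.
>
> Set $\eta=p\varepsilon/3$ and $\mathbf r^1=(1-\varepsilon)\mathbf 1$. In block $j=1,\dots,n$:
>
> 1. Starting from the reset that opens the block, sync each arm $k$ at rate $r^j_k$.
> 2. For each arm $k$, with probability $p$, probe it at a uniformly random time in its first cycle.
> 3. If arm $k$ was probed, set $\hat a^j_k=(\hat c^{\rm sync}-\hat c^{\rm probe})/p$, where $\hat c^{\rm sync}$ is the cost observed at the end of that cycle. Otherwise set $\hat a^j_k=0$. Let $\hat g^j_k=\hat a^j_k/r^j_k$.
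> 4. Set $\mathbf r^{j+1}=\arg\max_{\mathbf z\in S_\varepsilon\mathcal K}\{\eta\langle\hat{\mathbf g}^j,\mathbf z\rangle-D_\psi(\mathbf z,\mathbf r^j)\}$.

By (3), the first cycle always fits in the block. Step 4 is a separable convex program with box constraints and one linear constraint.

The estimator in step 3 is due to KBZ, but we spend probes differently. MirrorSync probes every cycle with probability $\varepsilon$ and uses one cycle per round. For the same total bandwidth, BoseSync probes the cycle it uses with probability as high as $\min\{1,\varepsilon\ell\}$. We also rely on the sign of the estimator.

**Lemma 2.** *Suppose that the paths are non-decreasing and that arm $k$ has the same mean cost function $h$ throughout block $j$. Then $0\le\hat a^j_k\le1/p$, and the mean of $\hat a^j_k$ given the earlier blocks is $a_h(r^j_k)$.*

*Proof.* Both observations come from one non-decreasing path in $[0,1]$, and the probe comes first. Their means are $h(1/r_k^j)$ for the sync and $f_h(r^j_k)$ for the probe. ∎

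## 5. Regret analysis

Write $J^{(j)}$ for the policy cost function in block $j$.

**Theorem 1.** *In the round model, or for stationary costs, the rates chosen by BoseSync satisfy*

$$\mathbb E\sum_{j=1}^n\big(J^{(j)}(\mathbf r^j)-J^{(j)}(\mathbf r^*)\big)\le\frac{6\log2}{p\varepsilon}+\frac73\,\varepsilon n .$$

Our two main upper bounds follow by tuning.

**Corollary 1.** *In the round model with one block per round, one can achieve*

$$\mathrm{Reg}\le6.5\,U\max\Big\{\Big(\frac{Kr_{\min}}B\Big)^{1/3}T^{2/3},\ \sqrt T\Big\}.$$

*Proof.* Run BoseSync with $\ell=m$, $\varepsilon=\max\{(mT)^{-1/3},T^{-1/2}\}$ and $p=1/(\varepsilon^2T)$. Outside the trivial case, $\varepsilon<1/2$. We have $p\le1$ and $p\le\varepsilon m$, so by (3) the probes are affordable. Theorem 1 gives $(6\log2+7/3)\,\varepsilon T\le6.5\,\varepsilon T$. ∎

This improves (1) by a factor of order $\min\{m^{1/3},T^{1/6}\}\log^{1/3}m$. In particular, the regret is $O(U\sqrt T)$ once $m\ge\sqrt T$.

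**Corollary 2.** *In the round model, one can achieve*

$$\mathrm{Reg}_H\le10\,U\,(K/B)^{1/3}H^{2/3}.$$

*The same bound is achievable in the reset-free model for stationary costs.*

*Proof.* We must show $\mathrm{Reg}_H\le10N^{2/3}$, and may assume $N>1000$. If $m\le N^{1/3}$, then $m\le\sqrt T$, and Corollary 1 gives $\mathrm{Reg}_H=m\,\mathrm{Reg}\le6.5N^{2/3}$.

Otherwise, cut each round into $\lceil m/N^{1/3}\rceil$ equal blocks. Their length $\ell$ lies in $[N^{1/3}/2,\,N^{1/3}]$. Take $p=1$ and $\varepsilon=2/\ell<1/2$, which pays for one opening sync and one probe per arm and block. Theorem 1 with $n=N/\ell$ gives

$$\mathrm{Reg}_H\le3\ell^2\log2+\frac{14N}{3\ell}.$$

This is convex in $\ell$ and is below $10N^{2/3}$ at both ends of the range of $\ell$.

For stationary costs without free resets, use $\lceil N^{2/3}\rceil$ equal blocks, again with $p=1$ and $\varepsilon=2/\ell$. Their length lies in the same range, and all opening syncs are paid for. A cycle of length $L\le1/r$ has mean cost $Lf_h(1/L)\le Lf_h(r)$. So the true expected cost of block $j$ is at most $\ell J^{(j)}(\mathbf r^j)$, and the same calculation applies. ∎

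## 6. Removing rounds and free resets

In the reset-free model, the adversary can place costs at the times when a predictable schedule holds stale copies or takes no observations. PhaseSync prevents this by giving each arm a fresh random phase in every block. It makes only sync plays, so it never discards a download.

Let $D_{\log}(\mathbf u,\mathbf r)=\sum_kd(u_k,r_k)$ be the divergence of the log barrier.

> **Algorithm 2: PhaseSync.** *Input:* block lengths $\ell_j=\ell_1+(j-1)\delta$ for $j=1,\dots,n$, with $\ell_1\ge12$, $\delta\ge0$ and $\sum_j\ell_j=N$.
>
> Set $\mathbf x^1=\mathbf 1$, $\varepsilon_j=3/\ell_j$ and $S_j=S_{\varepsilon_j}$. In block $j$, written $[b,b+\ell)$, let $\mathbf r^j=S_j\mathbf x^j$. For each arm $k$, with $r=r^j_k$:
>
> 1. Let $\ell'=\lceil r\ell\rceil/r$ and draw $V$ uniformly from $[0,\ell')$. Schedule syncs at $b$ and at all points of $b+V+\frac1r\mathbb Z$ in the block.
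> 2. Toss a fair coin before the block starts.
>    - On heads, set $\hat a^j_k=2(\ell'/\ell)\,\hat c_{k,b+V}$ if $V<\ell$, and $\hat a^j_k=0$ otherwise.
>    - On tails, draw $W$ uniformly from $[0,\ell)$, add a sync at $b+W$, and set $\hat a^j_k=-2\,\hat c_{k,b+W}$.
>
> After the block, let $\hat g^j_k=\hat a^j_k/r^j_k$ and
> $$\mathbf x^{j+1}=\arg\max_{\mathbf x\in\mathcal K}\big\{\ell_j^{-1}\langle\hat{\mathbf g}^j,S_j\mathbf x\rangle-D_{\log}(S_j\mathbf x,\mathbf r^j)\big\}.$$

An arm is played at most $r\ell+3=(r+\varepsilon_j)\ell$ times in block $j$. By (3), all constraints hold surely.

The random phase makes each block behave like a stationary one whose mean cost is the non-decreasing function

$$h_{j,k}(\tau)=\frac1\ell\int_0^\ell\bar c_{k,b+v}(\min\{\tau,v\})\,dv .$$

**Lemma 3.** *Fix a block $j$ and an arm $k$, write $h=h_{j,k}$ and $r=r^j_k$, and condition on the earlier blocks.*

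*(i) The arm's expected cost in the block is at most $\ell f_h(r)$. Also, $\ell f_h(u)\le\int_b^{b+\ell}J^t_k(u)\,dt$ for all $u>0$.*

*(ii) We have $\mathbb E\hat a^j_k=a_h(r)$, $\ |\hat a^j_k|\le8/3$ and $\mathbb E(\hat a^j_k)^2\le14/3$.*

**Curvature.** For $\kappa\in[0,1]$, call the costs *$\kappa$-curved* if $\bar c_{k,t}(\tau)-\kappa U\log\tau$ is non-decreasing on $[1/r_{\max},1/r_{\min}]$ for all $k$ and $t$. All costs are $0$-curved. The polynomial and Poisson costs in the experiments of KBZ are $\kappa$-curved for some $\kappa>0$. That value depends on their parameters and on the rate limits, and it can be very small.

Curvature lets the blocks grow, so that the agent explores less as time passes.

**Theorem 2.** *In the reset-free model, if the costs are $\kappa$-curved and $\delta\le\kappa/9$, then PhaseSync has*

$$\mathrm{Reg}_H\le\ell_1^2\log\min\Big\{m,\ \frac{\ell_1}3-1\Big\}+\frac{32}3\,n .$$

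**Corollary 3.** *In the reset-free model with $\rho H\ge2$, one can achieve*

$$\mathrm{Reg}_H\le13\,U\,(K/B)^{1/3}H^{2/3}\log^{1/3}\min\{m,\rho H\}.$$

*If the costs are $\kappa$-curved for a known $\kappa>0$, one can achieve*

$$\mathrm{Reg}_H\le52\,U\sqrt{\frac{KH}{\kappa B}} .$$

*Proof.* For the first bound, let $\Lambda=\log\min\{m,N\}\ge\log2$ and $Q=N^{2/3}\Lambda^{1/3}$. Outside the trivial case $N>13Q$, which implies $Q>169\Lambda>100$. Take $n=\lceil Q\rceil$, $\delta=0$ and $\ell_1=N/n\ge12$. Then $\ell_1^2\Lambda\le Q$, so Theorem 2 gives $Q+\frac{32}3(Q+1)\le13Q$.

For the second bound, let $Q=\sqrt{N/\kappa}$. Outside the trivial case $Q^2\ge N>52Q$, so $Q>52$. Take

$$n=\lceil\sqrt{18}\,Q\rceil,\qquad \ell_1=12,\qquad \delta=(N-12n)\Big/\binom n2 .$$

The block lengths sum to $N$. Since $12n<N\le12n^2$, we have $0\le\delta\le2N/n^2\le\kappa/9$. Theorem 2 gives $144\log3+\frac{32}3n\le46Q+169\le52Q$. ∎

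## 7. Lower bounds

In this section, an agent is required only to consume at most $BH$ downloads in expectation on every instance. In the reset-free model it may be aperiodic, react to every observation, and ignore the rate limits.

**Theorem 3.** *Let $K\ge2$ and $r_{\max}\ge2\rho$.*

*(i) Let $N\ge64$, and let $\kappa\ge0$ satisfy $\kappa\log(r_{\max}/r_{\min})\le1/32$. In either model, every agent has*

$$\mathrm{Reg}_H\ge\frac1{2200}\min\big\{N^{2/3},\sqrt{N/\kappa}\big\}-1$$

*on some stationary $\kappa$-curved instance. Here $\sqrt{N/0}=\infty$.*

*(ii) In the round model, every agent that uses one block per round has $\mathrm{Reg}\ge\sqrt T/21$ on some instance.*

The restriction on $\kappa$ loses only a constant factor. Since costs are bounded, no $\kappa$-curved instance exists when $\kappa\log(r_{\max}/r_{\min})>1$.

**Corollary 4.** *Let $K\ge2$, $r_{\min}\le\rho/2$ and $r_{\max}\ge2\rho$. In the protocol of KBZ, the minimax value of $\mathrm{Reg}$ is*

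$$\Theta\Big(U\big(T^{2/3}m^{-1/3}+\sqrt T\big)\Big).$$

*When $\rho H$ exceeds an absolute constant, the minimax value of $\mathrm{Reg}_H$ is:*

- *$\Theta(U\rho^{-1/3}H^{2/3})$ in the round model, and also for stationary costs in the reset-free model;*
- *$\Theta(U\sqrt{H/(\kappa\rho)})$ for $\kappa$-curved costs in the reset-free model, if $(\rho H)^{-1/3}\le\kappa\le1/(32\log(r_{\max}/r_{\min}))$.*

*All implied constants are absolute.*

*Proof.* The upper bounds are Corollaries 1–3, and the wall-clock lower bounds are Theorem 3(i). For the first claim, Theorem 3(ii) supplies the term $\sqrt T$. If $N^{2/3}\ge4400$, Theorem 3(i) with $\kappa=0$ gives $\mathrm{Reg}\ge T^{2/3}m^{-1/3}/4400$. Otherwise $T^{2/3}m^{-1/3}\le N^{1/6}\sqrt T\le9\sqrt T$, and Theorem 3(ii) suffices. ∎

Theorem 3(ii) also shows that Corollary 2 needs updates inside rounds. Without them, the wall-clock regret is $\Omega(U\sqrt{H/r_{\min}})$.

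## 8. Related work

*Synchronization bandits* (KBZ) are the closest earlier work, and (1) is the best previous bound that we know for this model. The convexity of policy costs, the probe estimator and the use of the log barrier come from that paper. So does the idea of replacing free resets by paid syncs, which their AsyncMirrorSync uses without a regret analysis.

*Learning to crawl* (Upadhyay et al., 2020) achieves $O(\sqrt H)$ regret for Poisson page changes against Poisson refresh policies. That result is parametric and stationary. Corollary 3 obtains the same exponent against periodic policies for nonparametric, time-varying costs with curvature.

*Age-of-information scheduling* with adversarial costs was studied by Tripathi and Modiano (2021), in epochs that begin with a reset. Their guarantees assume that the agent sees either the whole cost function or the total cost of the epoch. In the *block replacement* problem of Ganesaraman and Kulkarni (2026), the total cost of each cycle is also observed. Our agent has neither kind of feedback.

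*Our techniques* adapt several known ideas. The Bose–Einstein entropy is a classical function, and potentials that mix entropy and log-barrier behavior appear in Bubeck, Cohen and Li (2018). Bounding the variance of nonnegative gain estimates by the gains goes back to the analysis of Exp3 (Auer et al., 2002). Orseau, Lattimore and Legg (2017) use a related argument for gradients of order $1/r$. Playing in blocks against losses with memory follows Arora, Dekel and Tewari (2012), and the use of curvature follows Hazan, Agarwal and Kale (2007). The exponent $2/3$ is familiar from prediction with paid observations (Seldin et al., 2014). Theorem 3(i) is an Assouad-type argument with a quadratic penalty, in the spirit of Shamir (2013).

## 9. Conclusion

We determined the minimax regret of synchronization bandits up to absolute constants, both in rounds and in wall-clock time, when the rate limits allow a factor of two on either side of $B/K$. The wall-clock rate does not depend on $r_{\min}$, which answers the question of KBZ. The exponent $2/3$ cannot be improved in general, but it drops to $1/2$ for curved costs.

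Two questions remain open. For general time-varying costs without resets, our bounds differ by the factor $\log^{1/3}\min\{m,\rho H\}$. We also do not know how to attain the $\sqrt H$ rate without being given $\kappa$.

# APPENDIX

## A. Proofs

### Proof of Lemma 1

(i) The value $f_h(r)$ is the average of $h$ over $[0,1/r]$, which gives the first two claims. For the third,

$$f_h((1-\beta)r)=(1-\beta)f_h(r)+(1-\beta)r\int_{1/r}^{1/((1-\beta)r)}h(\tau)\,d\tau\le f_h(r)+\beta .$$

(ii) Expanding the definitions, with an oriented integral,

$$f_h(u)-f_h(r)+\frac{a_h(r)}r(u-r)=u\int_{1/r}^{1/u}\big(h(\tau)-h(1/r)\big)\,d\tau .$$

The integrand is at least $\kappa\log(r\tau)$ when $\tau\ge1/r$, and at most $\kappa\log(r\tau)$ when $\tau\le1/r$. For either orientation, the right side is therefore at least

$$\kappa u\int_{1/r}^{1/u}\log(r\tau)\,d\tau=\kappa\,d(u,r).$$

Equality holds when $h(\tau)-\kappa\log\tau$ is constant on the interval. ∎

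### Preliminaries for Theorems 1 and 2

**Lemma 4.** *Let $\mathcal C\subset(0,\infty)^K$ be compact and convex, let $\mathbf r,\mathbf u\in\mathcal C$, and let $\mathbf r^+=\arg\max_{\mathbf z\in\mathcal C}\{\langle\boldsymbol\theta,\mathbf z\rangle-D(\mathbf z,\mathbf r)\}$. Then*

$$\langle\boldsymbol\theta,\mathbf u-\mathbf r\rangle\le D(\mathbf u,\mathbf r)-D(\mathbf u,\mathbf r^+)+R$$

*in each of the following cases:*

*(a) $D=D_{\log}$, $\ r_k\theta_k\le1/2$ for all $k$, and $R=\sum_kr_k^2\theta_k^2$;*

*(b) $D=D_\psi$, $\ 0\le(1+r_k)\theta_k\le1/2$ for all $k$, and $R=\sum_kr_k(1+r_k)\theta_k^2$.*

*Proof.* First-order optimality and the three-point identity for Bregman divergences give

$$\langle\boldsymbol\theta,\mathbf u-\mathbf r^+\rangle\le D(\mathbf u,\mathbf r)-D(\mathbf u,\mathbf r^+)-D(\mathbf r^+,\mathbf r).$$

It remains to show that $\langle\boldsymbol\theta,\mathbf z-\mathbf r\rangle-D(\mathbf z,\mathbf r)\le R$ for all $\mathbf z>0$. We do so coordinatewise. For $\phi\le1/2$,

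$$\sup_{y>0}\{\phi(y-1)-d(y,1)\}=-\phi-\log(1-\phi)\le\phi^2. \tag{4}$$

The inequality holds because $\phi^2+\phi+\log(1-\phi)$ vanishes at $0$ and has derivative $\phi(1-2\phi)/(1-\phi)$. Case (a) is (4) with $y=z/r$ and $\phi=r\theta$.

In case (b), a coordinate with $z\le r$ contributes at most $0$, since $\theta\ge0$. For $z>r$,

$$D_\psi(z,r)=\int_r^z\frac{z-s}{s(1+s)}\,ds\ge\frac r{1+r}\int_r^z\frac{z-s}{s^2}\,ds=\frac r{1+r}\,d(z,r).$$

By (4) with $\phi=(1+r)\theta$, the contribution is at most $\frac r{1+r}\phi^2=r(1+r)\theta^2$. ∎

### Proof of Theorem 1

Let $\mathbf u=S_\varepsilon\mathbf r^*$, and let $\mathbf g^j\ge0$ be the mean of $\hat{\mathbf g}^j$ given the earlier blocks.

**The mirror descent bound.** Take $\boldsymbol\theta=\eta\hat{\mathbf g}^j$. Lemma 2 gives $0\le\eta\hat a^j_k\le\varepsilon/3$, and (3) gives $r^j_k\ge\varepsilon$. Hence

$$0\le(1+r^j_k)\theta_k=\eta\hat a^j_k\Big(1+\frac1{r^j_k}\Big)\le\frac{1+\varepsilon}3\le\frac12 .$$

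So Lemma 4(b) applies, and

$$r^j_k(1+r^j_k)\theta_k^2=\eta^2(\hat a^j_k)^2\Big(1+\frac1{r^j_k}\Big)\le\eta\,\frac\varepsilon3\,\big(\hat a^j_k+\hat g^j_k\big).$$

The vectors $\mathbf u$ and $\mathbf r^1$ have the same sum, and $\mathbf r^1$ has equal coordinates. Since $\psi$ is negative and decreasing,

$$D_\psi(\mathbf u,\mathbf r^1)=\sum_k\psi(u_k)-K\psi(1-\varepsilon)\le-K\psi(1)=2K\log2 .$$

Sum Lemma 4(b) over $j$, divide by $\eta$, and take expectations. Using $\mathbb E\hat a^j_k\le1$, we get

$$\mathbb E\sum_j\langle\mathbf g^j,\mathbf u-\mathbf r^j\rangle\le\frac{2K\log2}\eta+\frac{\varepsilon Kn}3+\frac\varepsilon3\,\mathbb E\sum_j\langle\mathbf g^j,\mathbf 1\rangle. \tag{5}$$

**Cancelling the last term.** Apply Lemma 1(ii) with $\kappa=0$ at the point $(1-2\varepsilon)\mathbf r^*=\mathbf u-\varepsilon\mathbf 1$, and then Lemma 1(i) with $\beta=2\varepsilon$. This gives

$$K\big(J^{(j)}(\mathbf r^j)-J^{(j)}(\mathbf r^*)\big)\le\langle\mathbf g^j,\mathbf u-\mathbf r^j\rangle-\varepsilon\langle\mathbf g^j,\mathbf 1\rangle+2\varepsilon K .$$

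Sum over $j$, take expectations and insert (5). The terms $\langle\mathbf g^j,\mathbf 1\rangle\ge0$ now have coefficient $-2\varepsilon/3$ and can be dropped. Dividing by $K$ and substituting $\eta=p\varepsilon/3$ proves the theorem. ∎

### Proof of Lemma 3

The schedule for the block is drawn independently of the paths that start in it. So, given the schedule, the cost at time $t$ has mean $\bar c_{k,t}$ evaluated at the scheduled age.

(i) Since $\ell'$ is a multiple of $1/r$, the phase $V\bmod(1/r)$ is uniform. Without the added sync, the age at time $b+v$ is therefore distributed as $\min\{A,v\}$, with $A$ uniform on $[0,1/r)$. The expected cost of the block is then exactly $\ell f_h(r)$. The added sync can only lower ages, and hence mean costs. The second claim follows from $\bar c_{k,t}(\min\{\tau,v\})\le\bar c_{k,t}(\tau)$.

(ii) On heads, given $V=v\in(0,\ell)$, the age just before the sync at $b+v$ is $\min\{1/r,v\}$. So the mean of $\hat a^j_k$ on heads is

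$$\frac{2\ell'}\ell\cdot\frac1{\ell'}\int_0^\ell\bar c_{k,b+v}(\min\{1/r,v\})\,dv=2h(1/r).$$

On tails, $W$ is independent of $V$, so the calculation in (i) gives mean $-2f_h(r)$. The overall mean is $a_h(r)$.

Finally, $r\ge3/\ell$ implies $\ell'/\ell\le4/3$. Hence $|\hat a^j_k|\le8/3$ and $\mathbb E(\hat a^j_k)^2\le2\ell'/\ell+2\le14/3$. ∎

### Proof of Theorem 2

Let $\mathbf u^j=S_j\mathbf r^*$ and $\kappa'=2\kappa/3$. Write $D_j(\mathbf x)=D_{\log}(\mathbf u^j,S_j\mathbf x)$ and $f_{j,k}=f_{h_{j,k}}$.

**One block.** Since $u^j_k\ge(1-2\varepsilon_j)r^*_k$, Lemma 1(i) gives $\ell_jf_{j,k}(u^j_k)\le\ell_jf_{j,k}(r^*_k)+6$. With Lemma 3(i), this yields

$$K\,\mathrm{Reg}_H\le6Kn+\mathbb E\sum_j\ell_j\sum_k\big(f_{j,k}(r^j_k)-f_{j,k}(u^j_k)\big).$$

By (3), all ages $\tau$ between $1/r^j_k$ and $1/u^j_k$ lie in $[1/r_{\max},1/r_{\min}]$ and are at most $\ell_j/3$. For these ages, $\min\{\tau,v\}=\tau$ whenever $v\ge\ell_j/3$. So $h_{j,k}(\tau)-\kappa'\log\tau$ is non-decreasing on this interval. Lemmas 1(ii) and 3(ii) give

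$$\mathbb E\sum_k\big(f_{j,k}(r^j_k)-f_{j,k}(u^j_k)\big)\le\mathbb E\big[\langle\hat{\mathbf g}^j,\mathbf u^j-\mathbf r^j\rangle-\kappa'D_j(\mathbf x^j)\big].$$

Since $|\hat a^j_k|/\ell_j\le1/2$, Lemma 4(a) applies on $S_j\mathcal K$ with $\boldsymbol\theta=\hat{\mathbf g}^j/\ell_j$. Multiplying its conclusion by $\ell_j^2$ gives

$$\ell_j\langle\hat{\mathbf g}^j,\mathbf u^j-\mathbf r^j\rangle\le\ell_j^2\big(D_j(\mathbf x^j)-D_j(\mathbf x^{j+1})\big)+\sum_k(\hat a^j_k)^2 .$$

Combining the three displays with Lemma 3(ii), we obtain

$$K\,\mathrm{Reg}_H\le\frac{32}3Kn+\mathbb E\sum_j\Big[\ell_j(\ell_j-\kappa')D_j(\mathbf x^j)-\ell_j^2D_j(\mathbf x^{j+1})\Big]. \tag{6}$$

**Telescoping.** Put $\gamma_j=\varepsilon_j/(1-2\varepsilon_j)=3/(\ell_j-6)$. Because $d$ is scale invariant, $D_j(\mathbf x)$ is the Bregman divergence between $\mathbf r^*$ and $\mathbf x$ for the potential $-\sum_k\log(x_k+\gamma_j)$.

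For $x\ge0$ we have $(x+\gamma_j)^{-2}\ge(\gamma_{j+1}/\gamma_j)^2(x+\gamma_{j+1})^{-2}$. Comparing second derivatives therefore gives $D_j\ge(\gamma_{j+1}/\gamma_j)^2D_{j+1}$.

With $\ell=\ell_{j+1}\ge12$, we have $\gamma_{j+1}/\gamma_j=1-\delta/(\ell-6)\ge1-2\delta/\ell$. Hence

$$\ell_j^2D_j\ge\ell^2\Big(1-\frac\delta\ell\Big)^2\Big(1-\frac{2\delta}\ell\Big)^2D_{j+1}\ge\ell(\ell-6\delta)D_{j+1}\ge\ell(\ell-\kappa')D_{j+1}.$$

The sum in (6) thus telescopes to at most $\ell_1^2D_1(\mathbf 1)$. Finally, by (3),

$$D_1(\mathbf 1)=\sum_k\log\frac{1-\varepsilon_1}{u^1_k}\le K\log\min\Big\{m,\frac{1-\varepsilon_1}{\varepsilon_1}\Big\},$$

and $(1-\varepsilon_1)/\varepsilon_1=\ell_1/3-1$. ∎

### Proof of Theorem 3(i)

**The instances.** Let

$$\zeta=\max\{8\kappa,N^{-1/3}\},\qquad \Delta=\Big(\frac\zeta{64N}\Big)^{1/4}.$$

The hypotheses give $\zeta\le1/4$. Since $1/N\le\zeta^3$, we also have $\Delta\le\zeta/2\le1/8$.

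Draw independent uniform signs $\xi_1,\dots,\xi_K$. Each cycle of arm $k$ draws a variable $X$ with

$$\Pr(X=0)=\tfrac14-\xi_k\Delta,\qquad \Pr(X=\tfrac12)=\tfrac14+\xi_k\Delta,\qquad \Pr(X=\tfrac34)=\tfrac12 .$$

Thus $\mathbb EX=\mu_k:=(1+\xi_k\Delta)/2$ and $\mathbb E(X-\frac12)_+=\frac18$. The cycle's cost at age $\tau$ is

$$\tfrac12\mathbf 1\{\tau>X\}+\omega(\tau),\qquad \omega(\tau)=\zeta\Big(1-\frac1{4\tau^2}\Big)_++\chi(\tau).$$

Here $\chi(\tau)=\kappa\log(r_{\max}\tilde\tau)$, where $\tilde\tau$ is $\tau$ clipped to $[1/r_{\max},1/r_{\min}]$, so that $0\le\chi\le1/32$. These paths start at $0$, are non-decreasing, and stay in $[0,1]$. For each choice of signs, the instance is stationary and $\kappa$-curved.

Integration gives $f_\omega(r)=\frac\zeta4(2-r)_+^2+f_\chi(r)$. Put $\lambda_0=\zeta/2+a_\chi(1)\in[0,1/4]$ and $z=\min\{r,2\}-1$. We have $(2-r)_+=1-z$ and $z\le r-1$. Applying Lemma 1(ii) to $\chi$, with base point $1$ and curvature $0$, gives

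$$f_\omega(r)\ge f_\omega(1)-\lambda_0(r-1)+\tfrac\zeta4z^2\qquad(r>0). \tag{7}$$

For $|z|\le1/4$, the equality case of Lemma 1(ii) applies to $\chi$, and $\kappa\,d(1+z,1)\le\kappa z^2\le\zeta z^2/8$. Hence

$$f_\omega(1+z)\le f_\omega(1)-\lambda_0z+\tfrac{3\zeta}8z^2\qquad(|z|\le1/4). \tag{8}$$

Let $J_0=\frac14+f_\omega(1)$ and $\lambda=\frac14+\lambda_0\in[\frac14,\frac12]$. We will show that, on average over the signs, the agent pays at least $NJ_0-1$, while OPT is smaller than $NJ_0$ by order $\sqrt{N/\zeta}$.

**Accounting.** Call a cycle *early* if it is played at an age of at most $1/2$. We define quantities $s_k$, $y_k$, $P_k$ and $Y_k=y_k+P_k$ with three properties.

- (A) $\mathbb E\sum_k(s_k+P_k)\le K(N+1)$.
- (B) Arm $k$ has at most $Y_k$ early cycles, and $s_k\le2N+1+Y_k$.
- (C) Given the signs, the expected charge for arm $k$ is at least $\mathbb E\big[\frac12(N-\mu_ks_k+y_k/8)+Nf_\omega(s_k/N)\big]$.

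*In the reset-free model*, let $s_k$ count the cycles of arm $k$ and $P_k$ its probes. Let $y_k$ count the cycles whose first play is a sync at age at most $1/2$. Property (A) is the budget. For (B), an early cycle either contains a probe or is counted by $y_k$. Every cycle that is neither early nor last has length above $1/2$, so there are at most $2N$ of those.

For (C), let the cycles have lengths $L_i$ and draws $X_i$. The indicator part of the cost equals $\frac12(N-\sum_i\min\{X_i,L_i\})$. We always have $\min\{X_i,L_i\}\le X_i$. If cycle $i$ is counted by $y_k$, then $\min\{X_i,L_i\}\le X_i-(X_i-\frac12)_+$. Whether cycle $i$ exists, and whether $y_k$ counts it, are both decided before anything depending on $X_i$ is observed. Hence

$$\mathbb E\sum_i\min\{X_i,L_i\}\le\mu_k\,\mathbb Es_k-\tfrac18\,\mathbb Ey_k .$$

The remaining cost is $\sum_i\int_0^{L_i}\omega$. This is at least $Nf_\omega(s_k/N)$, because $L\mapsto\int_0^L\omega$ is convex.

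*In the round model*, let $s_k=\int_0^Nr^t_k\,dt$ and $y_k=\int_0^Nr^t_k\mathbf 1\{r^t_k\ge2\}\,dt$. Let $P_k$ count probes and paid opening syncs. Again (A) is the budget. A periodic sync at age at most $1/2$ requires a rate of at least $2$, so there are at most $y_k$ such syncs. Together with $s_k\le2N+y_k$, this gives (B).

For (C), we have

$$J^t_k(r)=\tfrac12\big(1-r\,\mathbb E\min\{X,1/r\}\big)+f_\omega(r),\qquad \mathbb E\min\{X,1/r\}\le\mu_k-\tfrac18\mathbf 1\{r\ge2\}.$$

Integrate over $t$ and apply Jensen's inequality to $f_\omega$.

**The agent's cost.** From now on, expectations include the signs. Let $z_k=\min\{s_k/N,2\}-1$. By (C) and (7), the expected charge for arm $k$ is at least

$$NJ_0+\mathbb E\Big[-\lambda(s_k-N)+\frac{y_k}{16}-\frac\Delta4\xi_ks_k+\frac{\zeta N}4z_k^2\Big].$$

By (A), the average over $k$ of $-\lambda\,\mathbb E(s_k-N)$ is at least the average of $\frac14\mathbb EP_k-\frac12$. Moreover, $s_k=N+Nz_k+(s_k-2N)_+$, so (B) gives

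$$\mathbb E\,\xi_ks_k\le N\,\mathbb E\,\xi_kz_k+1+\mathbb EY_k .$$

Since $\Delta\le1/8$, the agent's expected cost is at least

$$NJ_0-1+\frac1K\sum_k\mathbb E\Big[\frac{Y_k}{32}-\frac{\Delta N}4\xi_kz_k+\frac{\zeta N}4z_k^2\Big]. \tag{9}$$

**Information.** Let the transcript consist of the agent's random bits, its observations, and the value of $X$ for each early cycle, recorded at that cycle's first play. Observations of a cycle that is not early depend on $X$ only through $\mathbf 1\{X=3/4\}$, whose law does not depend on the signs. In either direction, the KL divergence between the two laws of $X$ is

$$2\Delta\log\frac{1+4\Delta}{1-4\Delta}\le32\Delta^2 .$$

Fix $k$ and condition on the other signs. Let $q_\pm$ be the densities of the transcript given $\xi_k=\pm1$, with respect to a common measure. By the budget, the number of plays has finite expectation. The chain rule and (B) give

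$$\mathrm{KL}(q_\pm\,\|\,q_\mp)\le32\Delta^2\,\mathbb E[Y_k\mid\xi_k=\pm1].$$

The posterior mean of $\xi_k$ is $M_k=(q_+-q_-)/(q_++q_-)$. Since $\int(\sqrt{q_+}-\sqrt{q_-})^2$ is at most the KL divergence in either direction,

$$\mathbb EM_k^2=\frac12\int\frac{(q_+-q_-)^2}{q_++q_-}\le\int\big(\sqrt{q_+}-\sqrt{q_-}\big)^2\le32\Delta^2\,\mathbb EY_k .$$

This inequality is preserved when we average over the other signs. As $z_k$ is a function of the transcript, $\mathbb E\xi_kz_k=\mathbb EM_kz_k$. Completing the square gives

$$\mathbb E\Big[-\frac{\Delta N}4\xi_kz_k+\frac{\zeta N}4z_k^2\Big]\ge-\frac{\Delta^2N}{16\zeta}\,\mathbb EM_k^2\ge-\frac{2\Delta^4N}\zeta\,\mathbb EY_k=-\frac{\mathbb EY_k}{32}.$$

By (9), the agent's expected cost is at least $NJ_0-1$.

**The comparator.** Form $\lfloor K/2\rfloor$ fixed disjoint pairs of arms. If arm $k$ belongs to a pair with opposite signs, set $w_k=\xi_k\Delta/(2\zeta)$. Otherwise set $w_k=0$. Then $\sum_kw_k=0$ and $|w_k|\le1/4$, so $\mathbf 1+\mathbf w\in\mathcal K$ and all periods exceed $3/4$. By (8),

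$$J_k^t(1+w_k)\le J_0-\lambda w_k-\frac{\Delta\xi_k}4-\frac{\Delta\xi_kw_k}4+\frac{3\zeta}8w_k^2 .$$

When $w_k\ne0$, the last two terms sum to $-\Delta^2/(32\zeta)$. The expected number of such arms is $\lfloor K/2\rfloor\ge K/3$. Therefore

$$\mathbb E\,\mathrm{OPT}\le NJ_0-\frac{N\Delta^2}{96\zeta}=NJ_0-\frac1{768}\sqrt{N/\zeta}.$$

Some choice of signs thus gives regret at least $\frac1{768}\sqrt{N/\zeta}-1$. The claim follows from the definition of $\zeta$ and $768\sqrt8<2200$. ∎

### Proof of Theorem 3(ii)

Form $\lfloor K/2\rfloor$ disjoint pairs of arms. Give the two arms of each pair the labels $\sigma_k=+1$ and $\sigma_k=-1$, and give an unpaired arm the label $0$. Then $\sum_k\sigma_k=0$ and $\sum_k\sigma_k^2\ge2K/3$.

Draw independent uniform signs $\xi_1,\dots,\xi_T$. In round $j$, arm $k$ has the cost path $\mathbf 1\{\tau>(1+\sigma_k\xi_j)/4\}$. Its policy cost satisfies

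$$J^{(j)}_k(r)\ge1-\frac r4(1+\sigma_k\xi_j),$$

with equality for $r\le2$. The agent's rates in round $j$ are independent of $\xi_j$. By the budget, its expected cost summed over the rounds is at least $3T/4$.

Both vectors $\mathbf 1\pm\boldsymbol\sigma/2$ lie in $\mathcal K$. The better of the two has total cost at most $\frac{3T}4-\frac1{12}|Z|$, where $Z=\sum_j\xi_j$. By Hölder's inequality,

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{T/3}.$$

Some sign sequence therefore gives $\mathrm{Reg}\ge\sqrt T/(12\sqrt3)\ge\sqrt T/21$. ∎
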